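\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\FW}{FW}
\DeclareMathOperator{\re}{Re}

\title[Single-Loop Frank-Wolfe Algorithms for Variational Inequalities]{Single-Loop Frank-Wolfe Algorithms with Linear Convergence for Strongly Monotone Lipschitz Variational Inequalities over Polytopes}
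\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a single-loop Frank-Wolfe algorithm for strongly monotone, Lipschitz variational inequalities over polytopes. An iteration evaluates the operator once and calls a linear minimization oracle once. With stepsizes set from the problem constants, $\mathcal O(\gamma (D/\delta)^2\log(1/\varepsilon))$ iterations suffice, where $\gamma$ is the condition number, $D$ the diameter and $\delta$ the facial distance. This is the bound known for the away-step method in convex minimization, and it needs no symmetry, weak coupling or interior solution. For monotone Lipschitz operators on polytopes the ergodic rate is $\mathcal O(1/k)$. We also prove that two classical methods converge linearly for every strongly monotone Lipschitz operator when their steps are a small enough multiple of the gap: the pairwise method on polytopes, and the plain method when the set contains a ball of radius $\delta$ around the solution. In the latter setting, the worst-case cost per digit is of order $(D/\delta)^{\pi/\arcsin(1/\gamma)}$ for fixed $\gamma>1$. In high dimension and with adversarial tie-breaking, this exponent is optimal among Frank-Wolfe methods that query the oracle only at linear combinations of operator values. The proposed algorithm reduces it to $2$.
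\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the variational inequality problem (VIP)
\begin{equation}\label{VI}
\text{find}\quad x^*\in\V\quad\textbf{s.t.}\quad \ip{g(x^*)}{x-x^*}\ge 0,\quad\forall x\in\V,
\end{equation}
in which $g$ is $L$-Lipschitz and $\mu$-strongly monotone, and the compact convex set $\V$ is accessed through a linear minimization oracle (LMO). Traffic assignment is the standard example. There the oracle computes shortest paths, and interactions between links prevent $g$ from being a gradient.

When $g$ is a gradient, Frank-Wolfe (FW) methods converge linearly if the solution is interior \cite{GM} and, with away or pairwise steps, on every polytope \cite{LJ}; see also \cite{GH}. The away-step method needs $\mathcal O(\gamma(D/\delta)^2\log(1/\varepsilon))$ iterations. Here $\gamma=L/\mu$, $D$ is the diameter and $\delta$ is the pyramidal width, which equals the facial distance \cite{PR}. These proofs rely on descent of the objective, and a general VIP has no objective. We review the closest results for general operators.

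\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
\item \textbf{Prescribed stepsizes \cite{Hammond,Hough,Harks1,Harks2}:} The iteration
\[
x_{k+1}=x_k+\alpha_k\bigl(\lmo(g(x_k))-x_k\bigr)
\]
was studied by Hammond. Hough proved her convergence conjecture for $C^1$ operators and vanishing, nonsummable steps. Harks obtained distance bounds on polytopes, with sublinear last-iterate rates for reciprocal steps. The paper \cite{HD} reports, from a companion work, that the worst-case distance over all dimensions is of order $Dk^{-\rho}$, where $\rho$ depends on the condition number.

\item \textbf{Stepsizes proportional to the gap \cite{GJL}:} Gidel, Jebara and Lacoste-Julien prove linear convergence for strongly convex-concave saddle point problems, with an interior solution or, using away steps, on polytopes. They require \emph{weak coupling}: the cross derivatives must be smaller than roughly $\mu\delta/D$.

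\item \textbf{Other single-loop methods \cite{GPL,GSH}:} Alternating FW steps with multiplier updates gives a linear rate for strongly convex minimization over intersections of polytopes \cite{GPL}. Single-loop methods for general minimax problems, with sublinear rates, are developed in \cite{GSH}.

\item \textbf{Nested methods \cite{CLZY,CFK,RMG}:} These run an inner FW loop for each projection of an outer method. For zero-sum games on polytopes, the method of \cite{CFK} attains constant regret with $\mathcal O(\log k)$ oracle calls in round $k$. Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{RMG} place the method of \cite{GJL} inside the scheme of Nesterov and Scrimali \cite{NS}. They state an $\mathcal O(\log^2(1/\varepsilon))$ bound for \eqref{VI}, provided that the guarantee of \cite{GJL} applies to every subproblem.
\end{enumerate}

Our starting point is \cite{RMG}. Its authors identify the inner loop as their main limitation, and they ask for a single-loop method and for an extension to monotone operators. This leads to two questions. Can one oracle call per iteration give the same linear rate as in minimization? And do the classical methods need weak coupling at all?

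\textbf{Contribution.} We answer both questions; see Table~\ref{tab}.
\begin{itemize}[leftmargin=6mm]
\item On every polytope, Algorithm~\ref{alg:new} attains the bound known for minimization, with one oracle call and one operator evaluation per iteration. With $\mu=0$ it solves monotone problems at the rate $\mathcal O(1/k)$ (Theorem~\ref{th:main}).
\item Weak coupling is unnecessary. With sufficiently damped steps, the pairwise method on polytopes and the plain method with an interior solution converge linearly (Theorem~\ref{th:classic}).
\item For interior solutions, the exponent of $D/\delta$ in that theorem cannot be improved by any method that feeds the oracle only combinations of operator values (Theorem~\ref{th:lower}). The exponent grows like $\pi\gamma$, whereas it is $2$ for Algorithm~\ref{alg:new}.
\end{itemize}
In view of (i), we do not claim as new that FW exponents depend on $\gamma$. What is new in the last two items, to our knowledge, is linear convergence without weak coupling and its sharp dependence on $D/\delta$.

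\begin{table}[H]
\centering\small
\caption{Oracle calls. (P): polytope; (I): interior solution. Here $\Lambda=(D/\delta)^2$, $\theta=\frac2\pi\arcsin\frac1\gamma$, and $n_{\rm act}$ bounds the size of the active set. The subscript $\gamma$ hides factors depending only on $\gamma$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Setting & Oracle calls\\
\midrule
Saddle point FW \cite{GJL} & (P) or (I), weak coupling & $\mathcal O(\log(1/\varepsilon))$\\
Nested FW \cite{RMG} & \cite{GJL} applies to all subproblems & $\mathcal O(\log^2(1/\varepsilon))$\\
\midrule
Algorithm~\ref{alg:new} & (P) & $\mathcal O(\gamma\Lambda\log(1/\varepsilon))$\\
Algorithm~\ref{alg:new} & (P), $\mu=0$ & $\mathcal O(\Lambda LD^2/\varepsilon)$\\
Algorithm~\ref{alg:new} & (I) & $\mathcal O(\gamma^2\Lambda\log(1/\varepsilon))$\\
Pairwise FW & (P) & $\mathcal O_\gamma((\Lambda^{1/\theta}+n_{\rm act}\Lambda)\log(1/\varepsilon))$\\
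Plain FW & (I) & $\mathcal O_\gamma(\Lambda^{1/\theta}\log(1/\varepsilon))$\\
Any operator-span method & (I), worst case & $\Omega_\gamma(\Lambda^{1/\theta}\log(1/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Roadmap.} Section~\ref{sec:prelim} contains the assumptions and two lemmas. Section~\ref{sec:new} presents and analyzes the proposed algorithm. Section~\ref{sec:classic} treats the classical methods and the lower bound. Section~\ref{sec:tap} applies the results to traffic assignment, and Section~\ref{sec:disc} discusses limitations.

\textbf{Notation.} We work in a finite-dimensional Euclidean space. The set $\V$ has diameter $D>0$, and $\lmo(c)$ is a minimizer of $\ip{c}{\cdot}$ over $\V$. The projection $\proj_\V$ appears only in proofs. We write $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and
\[
\gap(x):=\max_{v\in\V}\ip{g(x)}{x-v}.
\]
By strong monotonicity, $\gap(x)$ dominates the gap function used in \cite{NS,RMG}.

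\section{Assumptions and Technical Preliminaries}\label{sec:prelim}

\begin{assumption}[Operator regularity]\label{as:op}
There are constants $L>\mu\ge0$ such that, for all $x,y\in\V$,
\[
\|g(x)-g(y)\|\le L\|x-y\|,\qquad \ip{g(x)-g(y)}{x-y}\ge\mu\|x-y\|^2 .
\]
\end{assumption}

A solution $x^*$ exists because $\V$ is compact and convex. It satisfies
\begin{equation}\label{eq:sm}
\ip{g(x)}{x-x^*}\ge\mu\|x-x^*\|^2,\qquad\forall x\in\V .
\end{equation}

\begin{assumption}[Geometry]\label{as:geo}
One of the following holds.
\begin{enumerate}[leftmargin=10mm]
\item[{\rm(P)}] $\V=\conv\A$ for a finite set $\A$ of atoms, and the oracle returns atoms. We let $\delta>0$ be the facial distance, that is, the minimum of $\dist(\mathcal F,\conv(\A\setminus\mathcal F))$ over the nonempty proper faces $\mathcal F$ of $\V$.
\item[{\rm(I)}] $\V$ contains every point of its affine hull within distance $\delta>0$ of $x^*$.
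\end{enumerate}
In both cases $\Lambda:=(D/\delta)^2\ge1$.
\end{assumption}

Both algorithms below start at $x_0=\lmo(g(\bar x))$ for an arbitrary $\bar x\in\V$. Since $\ip{g(\bar x)}{x_0-v}\le0$ for all $v\in\V$, we have
\begin{equation}\label{eq:init}
\gap(x_0)\le LD^2 .
\end{equation}

We measure how much weight must be moved to turn an iterate $x$ into a point $y\in\V$. In case (P), $x$ is stored with convex weights $\lambda$ on $\A$, and the atoms of positive weight are called \emph{active}. Define
\[
m(x,y):=\begin{cases}
\min\{\tfrac12\|\lambda'-\lambda\|_1:\ \lambda'\text{ are convex weights representing }y\}&\text{in case (P)},\\
\min\{m\in[0,1]:\ y\in(1-m)x+m\V\}&\text{in case (I)}.
\end{cases}
\]
Clearly $m(x,y)\le1$, and $m(x,x+\rho(y-x))\le\rho\, m(x,y)$ for $\rho\in[0,1]$. The next lemma is known \cite{PR}; we include its short proof.

\begin{lemma}[Weight versus distance]\label{lem:facial}
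In case {\rm(P)}, $m(x,y)\le\|x-y\|/\delta$ for any weights representing $x$.
\end{lemma}

\begin{proof}
Let $\lambda'$ attain $m=m(x,y)>0$. Then $y-x=m(b-a)$, where $b$ is a convex combination of atoms with $\lambda'_v>\lambda_v$ and $a$ is one of atoms with $\lambda'_v<\lambda_v$. The optimality conditions for minimizing $\|\lambda'-\lambda\|_1$ give an affine function that is at most $1$ on $\A$, equals $1$ where $\lambda'_v>\lambda_v$, and is at most $-1$ where $\lambda'_v<\lambda_v$. Its maximizers form a proper face $\mathcal F$ with $b\in\mathcal F$ and $a\in\conv(\A\setminus\mathcal F)$. Hence $\|b-a\|\ge\delta$.
\end{proof}

We now define one FW step from $x$ toward an arbitrary point $z$. Put $c=x-z$ and $s=\lmo(c)$, and define a path $x[t]$, $t\in[0,1]$, as follows.
\begin{itemize}[leftmargin=6mm]
\item In case (I), $x[t]=x+t(s-x)$.
\item In case (P), sort the active atoms by decreasing $\ip{c}{v}$ and move the first $t$ units of weight to $s$. This is a pairwise step that continues with the next atom when one is exhausted, as in the local oracle of Garber and Hazan \cite{GH}.
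\end{itemize}
Moving a unit of weight out of $v$ lowers $\ip{c}{\cdot}$ by at most $\ip{c}{v-s}$, and this bound is nonnegative. In both cases, therefore,
\begin{equation}\label{eq:greedy}
\|x[t]-x\|\le tD,\qquad \ip{c}{x[t]}\le\ip{c}{y}\quad\text{whenever } m(x,y)\le t .
\end{equation}
Let $\FW(x,z)$ be a point of this polygonal path closest to $z$. It costs one oracle call and one scalar quadratic minimization per segment. We measure its progress with
\[
f_z(v):=\tfrac12\|v-z\|^2-\tfrac12\dist(z,\V)^2\ \ge\ \tfrac12\|v-\proj_\V(z)\|^2,\qquad v\in\V .
\]

\begin{lemma}[Progress of one step]\label{lem:step}
The point $x^+=\FW(x,z)$ satisfies $f_z(x^+)\le f_z(x)$ and
\[
f_z(x^+)\le(1-\rho)f_z(x)+\xi ,
\]
with $\xi=0$ for $0\le\rho\le1/\Lambda$ in case {\rm(P)}, and with $\xi=2\rho^2\Lambda\|x-x^*\|^2$ for $0\le\rho\le1/(4\Lambda)$ in case {\rm(I)}.
\end{lemma}

\begin{proof}
The first claim holds because $x[0]=x$. Let $y=\proj_\V(z)$ and $m=m(x,y)$. We have $\ip{x-z}{x-y}=f_z(x)+\frac12\|x-y\|^2$. Applying \eqref{eq:greedy} with $t=\rho m$ to the point $x+\rho(y-x)$ gives
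\[
f_z(x^+)\le f_z(x[\rho m])\le(1-\rho)f_z(x)-\tfrac{\rho}{2}\|x-y\|^2+\tfrac12\rho^2m^2D^2 .
\]
In case (P), the last two terms have a nonpositive sum by Lemma~\ref{lem:facial}. In case (I) the same holds if $\|x-x^*\|\le\delta/2$, because then $m\le2\|x-y\|/\delta$. Otherwise $m^2D^2\le D^2\le4\Lambda\|x-x^*\|^2$.
\end{proof}

\section{Proposed Frank-Wolfe Algorithm and Convergence Analysis}\label{sec:new}

Algorithm~\ref{alg:new} maintains three sequences. The vector $r_k$ is a weighted dual average, as in \cite{NS,RMG}, with an optimistic correction in the spirit of \cite{Popov,MT}. The point $x_k$ follows the projection of a target built from $r_k$, taking one FW step per iteration. The operator is evaluated only at a moving average $y_k$ of the points $x_k$. This averaging prevents the zig-zagging of $x_k$ from moving the target quickly.

We use the parameters
\begin{equation}\label{eq:par}
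\tau=\frac1{40L},\qquad\kappa=\tau\mu,\qquad
0<\eta\le\begin{cases}1/(6\Lambda)&\text{in case (P)},\\ 1/(40000\,\gamma\Lambda)&\text{in case (I), with }\mu>0.\end{cases}
\end{equation}

\begin{algorithm}[H]
\caption{Single-loop Frank-Wolfe algorithm for the VIP}\label{alg:new}
\begin{algorithmic}[1]
\STATE Set $r_0=y_0=x_0=\lmo(g(\bar x))$ and $F_{-1}=\tau g(x_0)$.
\FOR{$k=0,1,\dots$}
\STATE $F_k=\tau g(y_k)$
\STATE $r_{k+1}=\bigl(r_k+\eta\kappa y_k-\eta F_k-(F_k-F_{k-1})\bigr)/(1+\eta\kappa)$
\STATE $x_{k+1}=\FW(x_k,\ r_{k+1}-F_k)$
\STATE $y_{k+1}=(1-3\eta)y_k+3\eta\,x_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a comparison point $w\in\V$, define the energy
\[
E_k(w):=2f_{r_k}(w)+f_{r_k}(x_k)+f_{r_k}(y_k)+\ip{F_{k-1}}{x_k+y_k-2w}.
\]

\begin{proposition}[Energy inequality]\label{prop:energy}
Let Assumptions~\ref{as:op} and~\ref{as:geo} and \eqref{eq:par} hold. Put $\xi_k=0$ in case {\rm(P)} and $\xi_k=50\eta^2\Lambda\|x_k-x^*\|^2$ in case {\rm(I)}. Then, for every $w\in\V$,
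\begin{equation}\label{eq:energy}
(1+\eta\kappa)\bigl(E_{k+1}(w)-\xi_k\bigr)\le E_k(w)+\eta\Bigl[\kappa\|y_k-w\|^2-2(1-\kappa)\ip{F_k}{y_k-w}\Bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:coercive}
E_k(x^*)\ge\tfrac17\bigl(\|x_k-x^*\|^2+\|y_k-x^*\|^2\bigr)+\tau\ip{g(x^*)}{y_k-x^*},\qquad E_0(w)\le1.05\,D^2 .
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $k$ and mark $k\pm1$ by superscripts $\pm$. Put $z=r^+-F$, $p=\proj_\V(r^+)$, $a=\|x-p\|$ and $b=\|y-p\|$. For $k\ge1$ we have $y-y^-=\frac{3\eta}{1-3\eta}(x-y)$, and $\eta\le1/6$. Hence
\begin{equation}\label{eq:dF}
\|F-F^-\|\le\tfrac{6\eta}{40}\|x-y\| ,
\end{equation}
which also holds for $k=0$.

\emph{Step 1: the update of $r$.} For $v\in\V$, the function $\phi(\cdot)=\frac12\|v-\cdot\|^2-\frac12\|p-\cdot\|^2$ is affine with gradient $p-v$. It satisfies $\phi(r^+)=f_{r^+}(v)$, $\phi(r)\le f_r(v)$ and $\phi(y)\le\frac12\|v-y\|^2$. Line 4 therefore gives
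\[
(1+\eta\kappa)f_{r^+}(v)\le f_r(v)+\tfrac{\eta\kappa}2\|v-y\|^2+\ip{\eta F+F-F^-}{v-p}.
\]
Sum this over $v=w,w,x,y$ and add $(1+\eta\kappa)\ip{F}{x+y-2w}$ to both sides. Write
\[
\widetilde E:=2f_{r^+}(w)+f_{r^+}(x)+f_{r^+}(y)+\ip{F}{x+y-2w},
\]
and let $Q$ be the square bracket in \eqref{eq:energy}. We obtain
\begin{align*}
(1+\eta\kappa)\widetilde E\le{}& E+\eta Q+\eta(1+\kappa)\ip{F}{x-p}+\eta(3-\kappa)\ip{F}{y-p}\\
&+2\ip{F-F^-}{x+y-2p}+\tfrac{\eta\kappa}2\|x-y\|^2 .
\end{align*}
Note that $w$ has cancelled from the term containing $F-F^-$. By \eqref{eq:dF} and $\kappa\le1/40$, the second line is at most $\frac{12.5}{40}\eta(a+b)^2$. For $v\in\V$,
\begin{equation}\label{eq:shift}
f_{r^+}(v)+\ip{F}{v-p}=f_z(v)-f_z(p),
\end{equation}
so $\ip{F}{v-p}\le f_z(v)-\frac12\|v-p\|^2$. We use this for $v=x$ and $v=y$. Since $\frac12(a^2+2b^2)\ge\frac13(a+b)^2$ and $\frac{12.5}{40}<\frac13$, the squared terms have a nonpositive sum. Thus
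\begin{equation}\label{eq:half}
(1+\eta\kappa)\widetilde E\le E+\eta Q+2\eta f_z(x)+3\eta f_z(y).
\end{equation}

\emph{Step 2: the updates of $x$ and $y$.} By \eqref{eq:shift},
\[
E^+-\widetilde E=f_z(x^+)-f_z(x)+f_z(y^+)-f_z(y).
\]
Lemma~\ref{lem:step} with $\rho=5\eta$ gives $f_z(x^+)-f_z(x)\le-5\eta f_z(x)+\xi_k$. Convexity and $f_z(x^+)\le f_z(x)$ give $f_z(y^+)-f_z(y)\le3\eta(f_z(x)-f_z(y))$. Hence
\[
E^+-\xi_k\le\widetilde E-2\eta f_z(x)-3\eta f_z(y).
\]
Multiplying by $1+\eta\kappa$ and using \eqref{eq:half} and $f_z\ge0$ proves \eqref{eq:energy}.

\emph{Step 3: the bounds \eqref{eq:coercive}.} Let $A=\|x-x^*\|$ and $B=\|y-x^*\|$. The lower bound on $f_r$ gives $f_r(x^*)+f_r(x)\ge A^2/4$ and $f_r(x^*)+f_r(y)\ge B^2/4$. By \eqref{eq:dF}, $\|F^--\tau g(x^*)\|\le(A+B)/20$. Since $\ip{g(x^*)}{x-x^*}\ge0$,
\[
\ip{F^-}{x+y-2x^*}\ge\tau\ip{g(x^*)}{y-x^*}-\tfrac1{10}(A^2+B^2).
\]
As $\frac14-\frac1{10}\ge\frac17$, the first bound follows. Finally, $E_0(w)=\|x_0-w\|^2+2\tau\ip{g(x_0)}{x_0-w}$, and \eqref{eq:init} gives the second.
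\end{proof}

\begin{theorem}[Single-loop convergence]\label{th:main}
Let Assumptions~\ref{as:op} and~\ref{as:geo} hold, and run Algorithm~\ref{alg:new} with the parameters \eqref{eq:par}.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=8mm]
\item If $\mu>0$, then with $q=1-\eta/(80\gamma)$,
\[
\|y_k-x^*\|^2\le8D^2q^{k},\qquad\gap(y_k)\le45LD^2q^{k/2}.
\]
\item If $\mu=0$ and {\rm(P)} holds, then $\bar y_k=\frac1k\sum_{j<k}y_j$ satisfies
\[
\max_{w\in\V}\ip{g(w)}{\bar y_k-w}\le\frac{65LD^2}{\eta k}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Overall complexity]\label{rem:cx}
With the largest $\eta$ allowed by \eqref{eq:par}, reaching $\gap(y_k)\le\varepsilon\le LD^2$ takes
\[
\mathcal O\Bigl(\gamma\Lambda\log\frac{45LD^2}{\varepsilon}\Bigr)\ \text{ in case {\rm(P)}},\qquad
\mathcal O\Bigl(\gamma^2\Lambda\log\frac{45LD^2}{\varepsilon}\Bigr)\ \text{ in case {\rm(I)}}
\]
oracle calls and operator evaluations. If $\delta$ is unknown, try $1,2,4,\dots$ in place of $\Lambda$, run the corresponding number of iterations, and test the gap with one oracle call. The costs grow geometrically and any guess at least $\Lambda$ succeeds, so the bounds change by a constant factor.
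\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $E_k=E_k(x^*)$, which is nonnegative by \eqref{eq:coercive}. For $w=x^*$, the bracket in \eqref{eq:energy} is nonpositive by \eqref{eq:sm}. Hence $E_{k+1}\le E_k/(1+\eta\kappa)+\xi_k$.

(i) In case (I) we have $\eta\Lambda\le\kappa/1000$, so \eqref{eq:coercive} gives $\xi_k\le350\eta^2\Lambda E_k\le0.35\,\eta\kappa E_k$. Also $1/(1+\eta\kappa)\le1-0.85\,\eta\kappa$. In both cases, then, $E_{k+1}\le(1-\eta\kappa/2)E_k=qE_k$. By \eqref{eq:coercive},
\[
\|y_k-x^*\|^2\le8D^2q^k,\qquad\ip{g(x^*)}{y_k-x^*}\le42LD^2q^k .
\]
The gap bound follows from $\gap(y)\le LD\|y-x^*\|+\ip{g(x^*)}{y-x^*}$.

(ii) Now $E_j\le E_0$ for all $j$, so $\ip{g(x^*)}{\bar y_k-x^*}\le42LD^2$. It suffices to consider $w$ with $\ip{g(w)}{\bar y_k-w}>0$. For such $w$, Lipschitz continuity gives $\ip{g(x^*)}{w-\bar y_k}\le LD^2$, and so $\ip{g(x^*)}{w-x^*}\le43LD^2$. For every $v\in\V$ it follows that
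\[
\ip{g(y_{k-1})}{v-w}\ge\ip{g(x^*)}{v-w}-LD^2\ge-44LD^2 .
\]
Therefore $E_k(w)\ge-2.2D^2$. Summing \eqref{eq:energy} and using monotonicity,
\[
2\eta\tau k\,\ip{g(w)}{\bar y_k-w}\le2\eta\sum_{j<k}\ip{F_j}{y_j-w}\le E_0(w)-E_k(w)\le3.25D^2. \qedhere
\]
\end{proof}

\section{Classical Frank-Wolfe Algorithms and a Lower Bound}\label{sec:classic}

In this section $\mu>0$, and we put
\[
\theta:=\frac2\pi\arcsin\frac1\gamma\in(0,1),\qquad N_*:=\Bigl(\frac{10^4\gamma\Lambda}{\theta^2}\Bigr)^{1/\theta}.
\]
Algorithm~\ref{alg:old} is the pairwise method \cite{LJ,GJL} in case (P) and the plain method in case (I).

\begin{algorithm}[H]
\caption{Classical Frank-Wolfe algorithm with damping $\zeta>0$}\label{alg:old}
\begin{algorithmic}[1]
\STATE Set $x_0=\lmo(g(\bar x))$.
\FOR{$k=0,1,\dots$}
\STATE $s_k=\lmo(g(x_k))$
\STATE (P): let $v_k$ be an active atom maximizing $\ip{g(x_k)}{v}$, and let $\bar\alpha_k$ be its weight.\\ (I): let $v_k=x_k$ and $\bar\alpha_k=1$.
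\STATE $G_k=\ip{g(x_k)}{v_k-s_k}$, \quad $\underline G_k=\min_{j\le k}G_j$, \quad $\alpha_k=\min\{\bar\alpha_k,\zeta\underline G_k\}$
\STATE $x_{k+1}=x_k+\alpha_k(s_k-v_k)$; in case (P), move the weight $\alpha_k$ from $v_k$ to $s_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $t_k=\sum_{j<k}\alpha_j$. We have $G_j\ge\gap(x_j)\ge0$, and $G_0=\gap(x_0)$. The definitions give $\ip{g(x_j)}{x_j-y}\le m(x_j,y)G_j$ and $m(x_j,x_k)\le t_k-t_j$. Hence
\begin{equation}\label{H1}
\ip{g(x_j)}{x_j-x_k}\le(t_k-t_j)\,G_j,\qquad j\le k .
\end{equation}
We also have
\begin{equation}\label{H2}
\ip{g(x_j)}{x_j-y}\le\frac{G_j}{\delta}\|x_j-y\|\quad\forall y\in\V,\qquad\quad\|x_j-x^*\|\le\frac{G_j}{\mu\delta}.
\end{equation}
In case (P), the first inequality follows from Lemma~\ref{lem:facial}. In case (I), compare $s_j$ with the feasible point $x^*+\delta(y-x_j)/\|y-x_j\|$ and use \eqref{eq:sm}. The second inequality follows from the first and \eqref{eq:sm}.

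A monotone gradient has nonnegative circulation around every polygon (cyclic monotonicity), and a general monotone operator does not. The next lemma shows that a heavy-tailed average of circulations along a path is still nonnegative. Testing a convexity inequality against a kernel and checking a phase condition is the multiplier idea of Zames and Falb \cite{ZF}. To handle a nonlinear $g$, we use the standard expression of a fractional Sobolev inner product through differences.

\begin{lemma}[Fractional positivity]\label{lem:frac}
Let $x:[0,T]\to\V$ be Lipschitz and let $u=g\circ x$. Then
\[
\mathcal B:=\iint_{0<r'<r<T}(r-r')^{\theta-1}\ip{\dot u(r')}{\dot x(r)}\,dr'\,dr\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Extend $x$ and $u$ to $\R$ by their endpoint values. Let $X$ and $U$ be the Fourier transforms of $\dot x$ and $\dot u$. They are bounded and square integrable, so the Hermitian form
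\[
[U,X]:=\int_0^\infty\nu^{-\theta}\,U(\nu)\cdot\overline{X(\nu)}\,d\nu
\]
converges absolutely. The kernel $h^{\theta-1}e^{-\epsilon h}\mathbf 1_{h>0}$ has transform $\Gamma(\theta)(\epsilon+i\nu)^{-\theta}$. Parseval's identity and dominated convergence as $\epsilon\downarrow0$ give
\[
\mathcal B=\frac{\Gamma(\theta)}{\pi}\re\bigl(e^{-i\pi\theta/2}[U,X]\bigr).
\]
The function $x(\cdot+h)-x(\cdot)$ has transform $(e^{i\nu h}-1)X(\nu)/(i\nu)$. Parseval's identity thus also gives
\[
\int_0^\infty h^{\theta-3}\int_\R\ip{u(t+h)-u(t)}{x(t+h)-x(t)}\,dt\,dh=c_\theta\re[U,X],
\]
where $c_\theta=\frac1\pi\int_0^\infty|e^{ih}-1|^2h^{\theta-3}dh\in(0,\infty)$. The same formula holds for the pairs $(x,x)$ and $(u,u)$. Applying Assumption~\ref{as:op} inside these integrals yields
\[
\re[U,X]\ge\mu[X,X],\qquad[U,U]\le L^2[X,X].
\]
By the Cauchy--Schwarz inequality, $|[U,X]|\le L[X,X]$. So $[U,X]$ is zero or has argument at most $\arccos(1/\gamma)=\frac\pi2-\frac{\pi\theta}2$ in absolute value. This proves $\mathcal B\ge0$.
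\end{proof}

The next proposition uses only \eqref{H1}, \eqref{H2} and the form of the update. The index $0$ in it may therefore be any iteration.

\begin{proposition}[Decrease of the gap]\label{prop:phase}
Let $G_0>0$ and $T_0:=4G_0/(\theta\mu\delta^2)$. Suppose that $t_K\ge110T_0$ and that $\alpha_k\le a:=T_0/N_*$ for all $k<K$. Then
\[
\min_{k<K}G_k\le(1-\theta/4)\,G_0 .
\]
\end{proposition}

\begin{proof}
Let $x(t)$ interpolate the points $x(t_k)=x_k$ linearly, so that $\|\dot x\|\le D$. Put $u=g\circ x$, put $G(t)=G_k$ on $[t_k,t_{k+1})$, and put $\omega(t)=\ip{u(0)}{x(0)-x(t)}_+$.

Let $s\in[t_j,t_{j+1})$ and $s\le t\le t_K$. By linear interpolation, \eqref{H1} gives $\ip{g(x_j)}{x_j-x(t)}\le(t-t_j)G_j$, with equality at $t=s$. Since $\|u(s)-g(x_j)\|\le LDa$, we get
\begin{equation}\label{eq:slope}
\ip{u(s)}{x(s)-x(t)}\le(t-s)\bigl(G(s)+LD^2a\bigr),\qquad\ip{u(s)}{\dot x(s)}\le-G(s)+LD^2a .
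\end{equation}

\emph{Step 1: averaging circulations.} Fix $T\in[a,110T_0]$. For $0\le s\le t\le T$, define
\[
C(s,t):=\iint_{s<r'<r<t}\ip{\dot u(r')}{\dot x(r)}\,dr'dr=\ip{u(s)}{x(s)-x(t)}+\int_s^t\ip{u(r)}{\dot x(r)}\,dr .
\]
For $\ell>0$, integrate over all windows of length $\ell$:
\[
J(\ell):=\int_{-\ell}^TC\bigl(s_+,(s+\ell)\wedge T\bigr)\,ds=\iint_{0<r'<r<T}\bigl(\ell-(r-r')\bigr)_+\ip{\dot u(r')}{\dot x(r)}\,dr'dr .
\]
The second expression gives $J(\ell)\le LD^2T\ell^2/2$. In the first expression, each $r\in[0,T]$ is covered by windows of total measure $\ell$, and the window starting at $s\ge0$ has length $\ell\wedge(T-s)$. So \eqref{eq:slope} gives
\[
J(\ell)\le\int_0^\ell\omega(t\wedge T)\,dt-\int_0^T\bigl(\ell-(T-r)\bigr)_+G(r)\,dr+2LD^2a\ell T .
\]
Let $\varphi(h)=h^{\theta-1}$. Then $\varphi(h)=\int_0^\infty(\ell-h)_+\varphi''(\ell)\,d\ell$, and Lemma~\ref{lem:frac} says that $\int_0^\infty\varphi''(\ell)J(\ell)\,d\ell\ge0$. We use the first bound on $J$ for $\ell<a$ and the second for $\ell\ge a$. We have $\int_0^a\ell^2\varphi''\le2a^\theta/\theta$ and $\int_a^\infty\ell\varphi''\le2a^{\theta-1}$. The terms containing $LD^2$ therefore contribute at most
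\[
\frac5\theta LD^2Ta^\theta\le\frac{550}{\theta}\,LD^2T_0\,N_*^{-\theta}\,T^\theta=0.22\,G_0T^\theta .
\]
Put $\varphi_a(h)=\int_a^\infty(\ell-h)_+\varphi''(\ell)\,d\ell$. This function is nonincreasing and equals $\varphi$ on $[a,\infty)$. We have shown that
\begin{equation}\label{eq:key}
\int_0^T\varphi_a(T-r)G(r)\,dr\le(1-\theta)\int_0^\infty t^{\theta-2}\omega(t\wedge T)\,dt+0.22\,G_0T^\theta .
\end{equation}

\emph{Step 2: the gap is bounded on average.} By \eqref{H1}, $\omega(t)\le G_0t$. The first term on the right of \eqref{eq:key} is then at most $G_0T^\theta/\theta$. Since $\varphi_a(T-r)\ge T^{\theta-1}$,
\[
\int_0^TG(r)\,dr\le2G_0T/\theta,\qquad a\le T\le110T_0 .
\]
The choice of $N_*$ gives $Da\le G_0/(\mu\delta)$. Hence \eqref{H2} yields $\|x(0)-x(t)\|\le(2G_0+G(t))/(\mu\delta)$, and then $\omega(t)\le\frac{\theta T_0}{4}(2G_0+G(t))$. Consequently
\begin{equation}\label{eq:Omega}
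\int_0^t\omega(r)\,dr\le G_0T_0\,t,\qquad a\le t\le110T_0 .
\end{equation}

\emph{Step 3: the gap decreases.} By \eqref{eq:Omega}, some $T\in[55T_0,110T_0]$ has $\omega(T)\le2G_0T_0$. For this $T$, split the first term on the right of \eqref{eq:key} into three parts.
\begin{itemize}[leftmargin=6mm]
\item The range $t\le T_0$ contributes at most $\frac{1-\theta}\theta G_0T_0^\theta$, because $\omega(t)\le G_0t$.
\item The range $T_0\le t\le T$ contributes at most $(2-\theta)G_0T_0^\theta$, by integration by parts and \eqref{eq:Omega}.
\item The range $t\ge T$ contributes $T^{\theta-1}\omega(T)\le2G_0T_0^\theta$.
\end{itemize}
The total is at most $(1/\theta+3)G_0T_0^\theta$. With $\underline G=\min_{k<K}G_k\le G_0$, the left side of \eqref{eq:key} is at least $\underline G\,(T^\theta-a^\theta)/\theta$. Therefore
\[
\underline G/G_0\le(1+3\theta)55^{-\theta}+0.22\,\theta+N_*^{-\theta}.
\]
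Finally, $(1+3\theta)55^{-\theta}\le e^{-\theta}\le1-\theta/2$ and $N_*^{-\theta}\le10^{-4}\theta$.
\end{proof}

\begin{theor}\end{theor}
\begin{theorem}[Linear convergence without weak coupling]\label{th:classic}
Let Assumptions~\ref{as:op} and~\ref{as:geo} hold with $\mu>0$. Run Algorithm~\ref{alg:old} with $\zeta=4/(\theta\mu\delta^2N)$ for some $N\ge N_*$. Put $P=147N$ in case {\rm(I)} and $P=147N+588\,n_{\rm act}\gamma\Lambda/\theta$ in case {\rm(P)}, where $n_{\rm act}\le|\A|$ bounds the number of simultaneously active atoms. Then, for all $k$,
\[
\underline G_k\le LD^2\Bigl(1-\frac\theta4\Bigr)^{\lfloor k/P\rfloor},\qquad\|x_k-x^*\|\le\frac{1760\,D}{\theta^2\mu\delta^2}\,\underline G_k .
\]
The same conclusions hold for the rule $\alpha_k=\min\{\bar\alpha_k,\zeta G_k\}$, which has the form used in \cite{GJL}, provided that $N\ge441\gamma\Lambda N_*/\theta$.
\end{theorem}

\begin{proof}
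If some $G_k$ vanishes, the method stays at $x^*$ from then on. Consider an iteration at which $G_k=\underline G_k>0$, and renumber it as $0$. By \eqref{eq:init}, $G_0\le LD^2$. Let $K$ be any index such that $G_k>(1-\theta/4)G_0$ for all $k<K$. We show that $t_K<110T_0$ and $K\le P$.

Under the rule of Algorithm~\ref{alg:old}, every proposed step is at most $\zeta G_0=T_0/N\le T_0/N_*$. For the other rule, note that $\ip{g(x_k)}{v_{k+1}-s_{k+1}}\le G_k$ in both cases, so $G_{k+1}\le G_k+LD^2\alpha_k$. While $t_k\le110T_0$, this gives $G_k\le441\gamma\Lambda G_0/\theta$, and again $\zeta G_k\le T_0/N_*$. If $t_K\ge110T_0$, then Proposition~\ref{prop:phase} applies at the first index reaching that time and contradicts the choice of $K$. Hence $t_K<110T_0$.

A step that is not truncated by $\bar\alpha_k$ has length at least $\frac34T_0/N$, so there are at most $147N$ such steps. In case (I) no step is truncated, because $T_0/N_*\le1$.

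In case (P), cover $[0,110T_0)$ by at most $588\gamma\Lambda/\theta$ half-open intervals of length $3G_0/(4LD^2)$. Let $j<k<K$ with $t_j$ and $t_k$ in the same interval. Then $v_k\ne s_j$, since otherwise
\[
G_k=\ip{g(x_k)}{s_j-s_k}\le\ip{g(x_k)-g(x_j)}{s_j-s_k}\le LD^2(t_k-t_j)<\tfrac34G_0 .
\]
So every truncated step removes an atom that was active at the first iteration of its interval, and no atom is removed twice in that interval. Each interval thus contains at most $n_{\rm act}$ truncated steps, and $K\le P$.

Within $P$ iterations we therefore reach a new record of at most $(1-\theta/4)G_0$. Repeating the argument proves the first bound. By \eqref{H2}, the record iterates tend to $x^*$. The sum of all steps taken after a record $G_0$ is at most $110T_0\cdot4/\theta$, and a step $\alpha$ moves the iterate by at most $D\alpha$. Applying this to the record that attains $\underline G_k$ proves the second bound.
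\end{proof}

We now show that the exponent $2/\theta=\pi/\arcsin(1/\gamma)$ of $D/\delta$ is exact in case (I). Call an algorithm an \emph{operator-span method} if it obeys two rules.
\begin{itemize}[leftmargin=6mm]
\item Each oracle query is a linear combination of values of $g$ at points in the affine hull of the starting point and the earlier answers.
\item Its output lies in the convex hull of the starting point and the answers.
\end{itemize}
The coefficients are arbitrary and operator evaluations are free. This class contains the plain, pairwise, away-step and fully corrective methods with any stepsizes, as well as their variants that average or extrapolate operator values. The second rule is customary in lower bounds for FW methods \cite{Lan}, and the proof is a chain construction in the tradition of \cite{NY}.

\begin{theorem}[Lower bound for operator-span methods]\label{th:lower}
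Let $\gamma>1$, $0<\delta\le1/(4\gamma)$ and $n\ge1$. In dimension $n$ there are a linear operator satisfying Assumption~\ref{as:op} with $\mu=1$ and $L=\gamma$, a compact convex set with $1\le D\le3$ satisfying {\rm(I)} with this $\delta$, a starting point, and a tie-breaking rule for the oracle, with the following property. After $k<n$ oracle calls, the output $x$ of every operator-span method satisfies
\[
\|x-x^*\|^2\ge\delta^2\bigl(1-(2\gamma\delta)^{2/\theta}\bigr)^k .
\]
In particular, for $n$ large enough, reaching distance $\varepsilon<\delta$ takes at least $\bigl(\frac{D}{6\gamma\delta}\bigr)^{2/\theta}\log\frac\delta\varepsilon$ calls.
\end{theorem}

\begin{proof}
\emph{Step 1: the operator.} Write $(1-z)^{\theta-1}=\sum_{l\ge0}b_lz^l$, and define on $\R^n$ the triangular form
\[
\mathsf a(x,y)=\sum_{j\ge l}b_{j-l}\,x_jy_l .
\]
For complex $x$,
\[
\mathsf a(x,\bar x)=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^{\theta-1}\Bigl|\sum_jx_je^{-ijt}\Bigr|^2dt .
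\]
The first factor in the integrand has argument at most $(1-\theta)\pi/2$ in absolute value. The symmetric part of $\mathsf a$ is therefore positive definite, and we take it as the inner product of our Euclidean space. Then $\mathsf a(x,y)=\ip{(I+S)x}{y}$, where $S$ is skew-adjoint and $\|S\|\le\tan((1-\theta)\pi/2)$. The operator $g(x)=(I+S)x$ is $1$-strongly monotone, and its norm is $\sqrt{1+\|S\|^2}\le1/\sin(\pi\theta/2)=\gamma$.

The coordinate vectors $e_j$ have norm one. Let $H_j=\operatorname{span}\{e_1,\dots,e_j\}$, and let $P_j$ set all coordinates after the $j$th to zero. Triangularity gives
\begin{equation}\label{eq:tri}
\mathsf a(x,y)=\mathsf a(x,P_jy),\qquad x\in H_j .
\end{equation}
In particular $\|P_jy\|^2=\mathsf a(P_jy,y)\le\gamma\|P_jy\|\|y\|$, so $\|P_j\|\le\gamma$.

\emph{Step 2: the set and the oracle.} Put $P_0=0$ and $e_{n+1}=0$. For $1\le j\le n+1$, the points of \emph{level} $j$ are
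\[
e_j+\delta P_{j-1}v,\qquad\|v\|\le1 .
\]
Let $\V$ be the convex hull of all levels. Level $n+1$ is the ball of radius $\delta$ around $x^*=0$. All points have norm at most $1+\gamma\delta$, so $1\le D\le3$. The starting point is $e_1$, and the oracle returns a minimizer of the lowest possible level.

Consider a query $g(x)$ with $x\in H_j$ and $j<n$. By \eqref{eq:tri}, the point with parameter $v$ has the same value $\delta\,\mathsf a(x,v)$ at every level above $j$. The answer therefore has level at most $j+1$. Since $g$ is linear, induction shows that the first $k<n$ answers have level at most $k+1$.

\emph{Step 3: a separating functional.} Define $\beta>1$ by $1-\beta^{-2}=(2\gamma\delta)^{2/\theta}$, and let $\psi(x)=\sum_l\beta^lx_l$. Fix $1\le j\le n$, and let $y\in H_j$ solve $\mathsf a(y,e_l)=\beta^l$ for $l\le j$. Write $(1-z)^{1-\theta}=\sum_i b'_iz^i$ and $(1-z)^{-\theta}=\sum_i c_iz^i$. Then $b'_i<0$ for $i\ge1$, and $c_i=b'_0+\dots+b'_i>0$. Inverting the triangular system gives
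\[
y_l=\sum_{i=0}^{j-l}b'_i\beta^{l+i}\le\beta^lc_{j-l}.
\]
Hence
\[
\|y\|^2=\mathsf a(y,y)=\sum_{l\le j}\beta^ly_l\le\beta^{2j}\sum_{i\ge0}c_i\beta^{-2i}=\frac{\beta^{2j}}{(2\gamma\delta)^2}.
\]
By \eqref{eq:tri}, it follows that
\begin{equation}\label{eq:psi}
|\psi(P_jv)|=|\mathsf a(y,v)|\le\frac{\beta^j}{2\delta}\|v\|\qquad\text{for all }v .
\end{equation}
Every point of level $j\le n$ thus has $\psi\ge\beta^j-\beta^{j-1}/2\ge\beta/2$. The output $x$ is a convex combination of such points and lies in $H_{k+1}$. So \eqref{eq:psi} gives $\beta/2\le\beta^{k+1}\|x\|/(2\delta)$, that is, $\|x\|\ge\delta\beta^{-k}$. This is the first claim. The second follows from $D\le3$ and $-\log(1-t)\le2t$ for $0\le t\le1/2$.
\end{proof}

Algorithm~\ref{alg:new} is not an operator-span method, because its query $x_k-r_{k+1}+F_k$ contains primal points. On the instances of Theorem~\ref{th:lower} it needs only $\mathcal O(\gamma^2\delta^{-2})$ calls per digit.

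\section{Application to Traffic Assignment}\label{sec:tap}

As in \cite{RMG}, let $X$ be the set of feasible path flows, $A$ the link-path incidence matrix and $T$ the vector of link delays. Equilibrium link flows solve \eqref{VI} with $\V=AX$ and $g=T$. Case (P) holds, with the all-or-nothing link loads as atoms.

If $T$ is strongly monotone and Lipschitz on $AX$, both algorithms converge linearly with the stepsizes above. No rank condition on $A$ or symmetry of $T$ is needed, and links may be unused at equilibrium. Algorithm~\ref{alg:old} calls the oracle with the actual delays. The link costs in Algorithm~\ref{alg:new} can be negative, which causes no difficulty for acyclic networks or explicit path lists.

\begin{corollary}[Single-origin networks]
Consider an acyclic network with $n$ links, one origin, all paths admissible, total demand $d$ and smallest positive demand $d_{\min}$. If $T$ satisfies Assumption~\ref{as:op} with $\mu>0$, then Algorithm~\ref{alg:new} reaches gap $\varepsilon\le LD^2$ with
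\[
\mathcal O\Bigl(\gamma\,\frac{n^2d^2}{d_{\min}^2}\log\frac{45LD^2}\varepsilon\Bigr)
\]
shortest-path trees and evaluations of $T$.
\end{corollary}

\begin{proof}
Here $\V$ is described by flow conservation and nonnegativity. A face is thus obtained by forcing zero flow on some set of links. Every atom outside the face puts total flow at least $d_{\min}$ on those links, so $\delta\ge d_{\min}/\sqrt n$. Also $D\le d\sqrt n$. Now apply Remark~\ref{rem:cx}.
\end{proof}

\section{Further Discussion, Limitations, and Future Directions}\label{sec:disc}

\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
\item \textbf{The role of the inner loop:} A nested method brings the Euclidean inner product into the oracle queries, and it also solves subproblems accurately. Theorem~\ref{th:main} shows that accurate subproblem solutions are unnecessary. Theorem~\ref{th:lower} shows that, for interior solutions, queries built from operator values alone cannot give a dimension-free bound polynomial in both $\gamma$ and $D/\delta$. In convex minimization such queries suffice.

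\item \textbf{Scope of the optimality statement:} The lower bound concerns case (I), high dimension and adversarial tie-breaking. We do not prove that the exponent in Theorem~\ref{th:classic} is sharp in terms of the facial distance. Nor do we prove that $\gamma\Lambda$ is optimal among all algorithms; dimension-dependent methods with more expensive iterations may use fewer oracle calls.

\item \textbf{Away steps:} The away-step method need not satisfy \eqref{H1}, so Theorem~\ref{th:classic} does not cover it. We leave its global convergence without weak coupling open.

\item \textbf{Limitations and future directions:}
\begin{itemize}[leftmargin=5mm]
\item The stepsizes depend on $L$, $\mu$ and the geometry. Remark~\ref{rem:cx} removes the need to know $\delta$ when $\mu>0$, at the cost of restarts. A fully adaptive version remains to be found.
\item In case (P) both algorithms store an active set. In Algorithm~\ref{alg:new} it may be reduced to $\dim\V+1$ atoms at any time, because Lemma~\ref{lem:step} holds for all weights.
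\item The facial distance can be very small, and we give no bound on it for networks with several origins. The numerical constants are not optimized, and we report no experiments.
\end{itemize}
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{CFK} D.~Chakrabarti, G.~Farina and C.~Kroer. Efficient learning in polyhedral games via best-response oracles. \emph{AAAI}, 2024.

\bibitem{CLZY} C.~Chen, L.~Luo, W.~Zhang and Y.~Yu. Efficient projection-free algorithms for saddle point problems. \emph{NeurIPS}, 2020.

\bibitem{GH} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM Journal on Optimization}, 26(3), 2016.

\bibitem{GSH} K.-H.~Giang-Tran, S.~Shafiee and N.~Ho-Nguyen. Projection-free algorithms for minimax problems. arXiv:2603.29870, 2026.

\bibitem{GJL} G.~Gidel, T.~Jebara and S.~Lacoste-Julien. Frank-Wolfe algorithms for saddle point problems. \emph{AISTATS}, 2017.

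\bibitem{GPL} G.~Gidel, F.~Pedregosa and S.~Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. \emph{AISTATS}, 2018.

\bibitem{GM} J.~Gu\'elat and P.~Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming}, 35, 1986.

\bibitem{Hammond} J.~H. Hammond. \emph{Solving asymmetric variational inequality problems and systems of equations with generalized nonlinear programming algorithms}. PhD thesis, MIT, 1984.

\bibitem{Harks1} T.~Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

\bibitem{Harks2} T.~Harks. Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

\bibitem{HD} High-dimensional geometry and smoothed complexity of Frank--Wolfe dynamics. Preprint, arXiv:2612.49211.

\bibitem{Hough} M.~Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

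\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. \emph{NeurIPS}, 2015.

\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{MT} Y.~Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM Journal on Optimization}, 30(2), 2020.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{NS} Yu.~Nesterov and L.~Scrimali. Solving strongly monotone variational and quasi-variational inequalities. \emph{Discrete and Continuous Dynamical Systems}, 31(4), 2011.

\bibitem{PR} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear convergence of the Frank--Wolfe algorithm. \emph{Mathematics of Operations Research}, 44(1), 2019.

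\bibitem{Popov} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes}, 28, 1980.

\bibitem{RMG} R.~Rahimi Baghbadorani, P.~Mohajerin Esfahani and S.~Grammatico. A Frank-Wolfe algorithm for strongly monotone variational inequalities. arXiv:2510.03842, 2025.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 6(1), 1968.

\end{thebibliography}

\end{document}
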